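# The best fixed Hessian approximation for a primal–dual augmented Lagrangian algorithm with constant penalty parameter

Claude

*Autonomous unpublished manuscript*

We study the primal–dual augmented Lagrangian algorithm of Armand and Omheni when its penalty parameter $\sigma$ is constant and full steps are taken. The analysis is local, at a solution of a problem with $n$ variables and $m<n$ equality constraints, under linear independence and second-order sufficiency. We prove that the smallest convergence factor attainable with a fixed symmetric Hessian approximation is exactly $\sigma(\operatorname{tr}W)^+/(2m+\sigma(\operatorname{tr}W)^+)$, where $W$ is the Hessian of the optimal value function. When $\operatorname{tr}W>0$, this gives a linear lower bound. When $\operatorname{tr}W\le0$, a positive semidefinite correction of rank at most $m$ gives $(2m+1)$-step quadratic convergence for every $\sigma>0$, and no fixed approximation can lower the number $2m+1$ in general. If the approximation may vary periodically and $\sigma\|W\|<1$, three steps suffice whatever the sign of the trace, and two do not unless $W=0$.

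**Keywords:** equality constrained minimization; augmented Lagrangian method; lower bound; convergence factor; inexact Uzawa method

**AMS Subject Classification:** 90C30; 65K05; 65F10

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ be smooth, with $1\le m<n$. We are interested in the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)=0. \tag{1}$$

Write $g(x)$ for the gradient of $f$ and $A(x)$ for the transposed Jacobian of $c$. The algorithm of Armand and Omheni [1] computes its step at $(x,y)$ from

$$\begin{pmatrix}H&A(x)\\A(x)^\top&-\sigma I\end{pmatrix}\begin{pmatrix}d_x\\d_y\end{pmatrix}=-\begin{pmatrix}g(x)+A(x)y\\c(x)+\sigma(\lambda-y)\end{pmatrix}. \tag{2}$$

Here $\sigma>0$ is a penalty parameter, $\lambda$ is a multiplier estimate, reset to $y$ when feasibility improves enough, and $H$ is any symmetric matrix that gives the system the inertia $(n,m,0)$. Quadratic convergence is proved in [1] when $\sigma$ tends to zero like the optimality residual and $H$ is within $O(\sigma)$ of the Hessian of the Lagrangian.

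The same paper proposes a variant that keeps $\sigma$ constant, but does not analyse its rate. It is asserted in [1, Section 4] that convergence is at best linear unless $\sigma$ tends to zero. The estimate cited there is, however, an upper bound on the error, and the algorithm leaves $H$ free. This raises the question of how fast the algorithm can converge at a given $\sigma$ when $H$ is chosen as well as possible.

For the classical method of multipliers, the linear rate is determined by the extreme eigenvalues of the Hessian $W$ of the optimal value function [3, Chapter 2]; see [5] for linear convergence without a constraint qualification. Faster rates with a bounded penalty are obtained by changing the multiplier update [3,14] or the penalty function [11]. Complexity upper bounds for a linearized method with fixed penalty are given in [13]. On a quadratic program, (2) with $\lambda=y$ is an inexact Uzawa iteration. For this iteration there are rate estimates for a given preconditioner [4,16] and optimal values of scalar relaxation parameters [2]. Wathen [15] shows that a convergent symmetric splitting must preserve the inertia. We know of no earlier determination of the best rate over all matrices $H$.

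Our results hold at a regular solution, for full steps, and can be summarized as follows.

- The least spectral radius of the linearized iteration, over all fixed $H$ of correct inertia, is
$$\rho_*=\frac{\sigma(\operatorname{tr}W)^+}{2m+\sigma(\operatorname{tr}W)^+}. \tag{3}$$
The lower bound extends to nonlinear iterations whose matrices stay close to a fixed one (Theorems 3.3 and 4.2).
- If $W$ is positive semidefinite and nonzero, replacing the exact Hessian by the best fixed matrix has the same effect on the factor as dividing $\sigma$ by a number between $2$ and $2m$.
- If $\operatorname{tr}W\le0$, a fixed correction of the Hessian gives $(2m+1)$-step quadratic convergence for every $\sigma>0$. We describe all matrices that give a zero factor, with their exact step counts, and show that $2m+1$ is sharp (Theorem 4.3 and Corollary 4.4).
- The restriction to nearly fixed matrices cannot be dropped from the lower bound. Whenever the exact Hessian gives the correct inertia, a periodic choice converges quadratically in cycles of at most four steps (Theorem 5.1).

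Several tools are borrowed. Semidefinite invariant subspaces were used by Krein and Langer [10] to factor self-adjoint quadratic pencils. Eigenvalue coalescence is familiar from optimal damping [7], where the damping matrix is the unknown. A basis in which a symmetric matrix has constant diagonal [6] is used in [12] to replace an extreme eigenvalue by the mean in the rate of a diffusion. Our bound on the step count uses the argument behind Hoffman's chromatic bound [9].

Section 2 recalls the algorithm and linearizes it. Section 3 proves the lower bound, and Section 4 constructs the matrices that attain it. Periodic choices are treated in Section 5. Section 6 gives examples and a consequence for the inexact Uzawa method.

### 1.1 *Notation*

The norm $\|\cdot\|$ is Euclidean, $t^+=\max\{t,0\}$, and $\dagger$ denotes the conjugate transpose. The spectral radius of $M$ is $\rho(M)$. The *index* of a nilpotent matrix $M$ is the least $p\ge1$ with $M^p=0$. The inertia $\operatorname{In}(M)$ lists the numbers of positive, negative and zero eigenvalues.

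For $w=(x,y)$, let $F(w)=(g(x)+A(x)y,\ c(x))$, and let $w^*=(x^*,y^*)$ be a zero of $F$. At an iterate $w_k$ we write $e_k=w_k-w^*$, $c_k=c(x_k)$ and $A_k=A(x_k)$. We denote by $L_k$ the Hessian of $f+y_k^\top c$ at $x_k$. The symbols $A$ and $L$, without argument or subscript, refer to $w^*$. Convergence is *$p$-step quadratic* if $\|e_{k+p}\|=O(\|e_k\|^2)$ along the multiples $k$ of $p$.

## 2. Algorithm

The following assumptions, which are A1–A3 of [1], hold throughout.

**A1** Near $x^*$, the functions $f$ and $c$ have Lipschitz continuous second derivatives.

**A2** The matrix $A$ has rank $m$.

**A3** The matrix $L$ is positive definite on $\ker A^\top$.

### 2.1 *Outer iteration*

We recall the part of [1, Algorithm 1] that we need, in its constant penalty variant. Iteration $k$ begins with the test

$$\|c_k\|\le a\max\{\|c_{i_j}\|+\zeta_{i_j}:(k-\ell)^+\le j\le k\}, \tag{4}$$

where $a\in(0,1)$ and $\ell\in\mathbb N$ are constants, and the indices $i_j\le j$ record earlier multiplier updates. If (4) holds, the algorithm sets $\lambda=y_k$, keeps $\sigma$, and computes

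$$w_k^+=w_k-J_k^{-1}F(w_k),\qquad J_k=\begin{pmatrix}H_k&A_k\\A_k^\top&-\sigma I\end{pmatrix}, \tag{5}$$

where $H_k$ is symmetric and $\operatorname{In}(J_k)=(n,m,0)$. The trial point is accepted if

$$\|F(w_k^+)+(0,\sigma(y_k-y_k^+))\|\le\varepsilon_k. \tag{6}$$

A failure of (4) reduces $\sigma$, and a failure of (6) starts inner iterations. We call $w_{k+1}=w_k^+$, with $w_k^+$ given by (5), a *full step*. We assume that the tolerances tend to zero and satisfy

$$\min\{\zeta_k,\varepsilon_k\}\ge\frac{\kappa}{k+1} \tag{7}$$

for some $\kappa>0$. Those used for this variant in [1, Section 5] satisfy (7) with $\kappa=1/2$.

### 2.2 *Linearized iteration*

By A2 and A3, the matrix $K=F'(w^*)$ is nonsingular. Define $Y\in\mathbb R^{n\times m}$ and the symmetric matrix $W\in\mathbb R^{m\times m}$ by

$$K=\begin{pmatrix}L&A\\A^\top&0\end{pmatrix},\qquad K^{-1}\begin{pmatrix}0\\I\end{pmatrix}=\begin{pmatrix}Y\\-W\end{pmatrix}. \tag{8}$$

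Thus $A^\top Y=I$ and $LY=AW$. Let the columns of $Z$ be a basis of $\ker A^\top$ with $Z^\top LZ=I$. Then $Z^\top LY=0$ and $Y^\top LY=W$. Every $x$ has a unique expression $x=Zu+Yv$, and

$$u=Z^\top Lx,\qquad v=A^\top x,\qquad x^\top Lx=\|u\|^2+v^\top Wv. \tag{9}$$

Hence $v^\top Wv=\min\{x^\top Lx:A^\top x=v\}$. This is the usual formula for the Hessian at $v=0$ of the local optimal value of $f$ subject to $c(x)=v$. Moreover, $w^\top Kw=\|u\|^2+2v^\top(y+Wv/2)$, so $\operatorname{In}(K)=(n,m,0)$.

A symmetric matrix $H$ is called *admissible* if $H+AA^\top/\sigma\succ0$. By a Schur complement, this is the inertia condition of the algorithm at $w^*$. For such a matrix, put

$$E=\frac{H-L}{\sigma},\qquad D=\begin{pmatrix}E&0\\0&-I\end{pmatrix},\qquad T=K^{-1}D.$$

The matrix of (2) at $w^*$ is $K+\sigma D$. The linearized iteration matrix is therefore

$$M(H)=I-(K+\sigma D)^{-1}K=\sigma T(I+\sigma T)^{-1}. \tag{10}$$

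We call $\rho(M(H))$ the *convergence factor* of $H$. The eigenvalues of $M(H)$ are $\sigma\theta/(1+\sigma\theta)$, where $\theta$ ranges over those of $T$. Also, $M(H)^p=0$ if and only if $T^p=0$.

The exact Hessian $L$ is admissible if and only if $I+\sigma W\succ0$. In that case (8) gives the classical factor

$$\rho(M(L))=\max_i\left|\frac{\sigma\lambda_i(W)}{1+\sigma\lambda_i(W)}\right|. \tag{11}$$

The next two lemmas connect $M(H)$ with the algorithm.

**LEMMA 2.1** *Let $H$ be admissible. There exist $\gamma,\delta>0$ such that, if $\|e_k\|+\|H_k-H\|\le\delta$, then $\operatorname{In}(J_k)=(n,m,0)$ and the full step satisfies*
$$\|e_{k+1}-M(H)e_k\|\le\gamma(\|e_k\|+\|H_k-H\|)\|e_k\|.$$

*Proof* The matrix $J_k$ differs from the nonsingular matrix $K+\sigma D$ by $O(\|e_k\|+\|H_k-H\|)$. For small $\delta$, the two have the same inertia, and their inverses differ by a quantity of the same order. It remains to substitute $F(w_k)=Ke_k+O(\|e_k\|^2)$ into (5). ■

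**LEMMA 2.2** *Let $H^{(0)},\dots,H^{(q-1)}$ be admissible, let $\Pi=M(H^{(q-1)})\cdots M(H^{(0)})$, and suppose that $\rho(\Pi)<1$. Assume that $\|H_k-H^{(k\bmod q)}\|\le b\|e_k\|$ for a constant $b$. If $w_0$ is close enough to $w^*$, then the algorithm takes only full steps and*
$$\limsup_{k\to\infty}\|e_k\|^{1/k}\le\rho(\Pi)^{1/q}.$$
*If $\Pi^j=0$, the convergence is $jq$-step quadratic.*

*Proof* By Lemma 2.1, a cycle of $q$ full steps starting near $w^*$, at a multiple $k$ of $q$, gives
$$e_{k+q}=\Pi e_k+O(\|e_k\|^2).$$
The intermediate errors are $O(\|e_k\|)$. Fix $t\in(\rho(\Pi)^{1/q},1)$ and take a norm in which $\Pi$ has norm less than $t^q$. For small $e_0$, we obtain $\|e_k\|\le\beta t^k\|e_0\|$, with a constant $\beta$, as long as full steps are taken. The corresponding bound holds for the next trial point.

The left-hand sides of (4) and (6) are then $O(t^k\|e_0\|)$. By (7), their right-hand sides are at least $a\kappa/(k+1)$. Since $(k+1)t^k$ is bounded, induction shows that both tests always hold when $e_0$ is small enough.

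Thus $e_k\to0$. Applying the same estimate to a tail of the sequence, with $t$ arbitrarily close to $\rho(\Pi)^{1/q}$, proves the rate. The last assertion follows from $e_{k+jq}=\Pi^je_k+O(\|e_k\|^2)$. ■

The last expansion also shows that $\Pi^j=0$ is necessary for $\|e_{jq}\|=o(\|e_0\|)$ as $w_0\to w^*$. Lower bounds on step counts are meant in this sense.

## 3. Lower bound analysis

Because $n>m$, the trace of $T$ varies with $H$ and gives no bound by itself. We shall bound instead the trace of $T$ on a suitable invariant subspace. Its existence is the finite-dimensional case of a theorem of Pontryagin, see [8]. A proof is included in the appendix.

**LEMMA 3.1** *Let $K$ and $D$ be Hermitian, with $\operatorname{In}(K)=(n,m,0)$. Then $K^{-1}D$ has an invariant subspace $\mathcal N\subset\mathbb C^{n+m}$ of dimension $m$ on which $w^\dagger Kw\le0$.*

The block $-I$ of $D$, which the choice of $H$ cannot alter, forces this subspace to have a special form.

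**LEMMA 3.2** *Let $\mathcal N$ be a real or complex $T$-invariant subspace of dimension $m$ on which $w^\dagger Kw\le0$. There exist matrices $U$ and $S$ over the same field, of sizes $(n-m)\times m$ and $m\times m$, such that the columns of*
$$V=\begin{pmatrix}Y+ZU\\-S\end{pmatrix}$$
*form a basis of $\mathcal N$, and*

$$TV=VS,\qquad V^\dagger KV=W+U^\dagger U-S-S^\dagger. \tag{12}$$

*Proof* We first show that the map $(x,y)\mapsto A^\top x$ is injective on $\mathcal N$. Let $w=(x,y)\in\mathcal N$ satisfy $A^\top x=0$. Then $x^\dagger Lx=w^\dagger Kw\le0$, so A3 gives $x=0$ and $w^\dagger Kw=0$. The Cauchy–Schwarz inequality for a semidefinite form implies that $w^\dagger Kw'=0$ for every $w'\in\mathcal N$. Taking $w'=Tw$ gives
$$0=w^\dagger Dw=-\|y\|^2.$$
Hence $w=0$.

Consequently, $\mathcal N$ has a basis matrix $V$ whose upper block $X$ satisfies $A^\top X=I$. This means that $X=Y+ZU$ for some $U$. Define $S$ by $TV=VS$. The second block row of $DV=KVS$ says that the lower block of $V$ is $-S$. Finally, $X^\dagger LX=W+U^\dagger U$, which gives (12). ■

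**THEOREM 3.3** *Under A1–A3, suppose that $\operatorname{tr}W>0$, and let $H$ be admissible.*

(i) *We have $\rho(M(H))\ge\rho_*>0$, where $\rho_*$ is given by (3).*

(ii) *For every $t\in(0,\rho_*)$, there exist $\delta,\beta>0$ and a cone $\mathcal C$ with nonempty interior with the following property. Every sequence of full steps with $e_0\in\mathcal C$ and $\|e_k\|+\|H_k-H\|\le\delta$ for all $k$ satisfies*
$$\|e_k\|\ge\beta t^k\|e_0\|\quad\text{for all }k.$$

*Proof* Lemmas 3.1 and 3.2 give a matrix $S$ with
$$S+S^\dagger\succeq W+U^\dagger U\succeq W.$$
Taking traces, we find an eigenvalue $\theta$ of $S$ with $\operatorname{Re}\theta\ge\operatorname{tr}W/(2m)$. By (12), it is also an eigenvalue of $T$. Therefore
$$\rho(M(H))\ge\frac{\sigma|\theta|}{|1+\sigma\theta|}\ge\frac{\sigma|\theta|}{1+\sigma|\theta|}\ge\rho_*,$$
which proves (i).

For (ii), write $M=M(H)$. Decompose $e=e'+e''$ along the real spectral subspaces of $M$ for the eigenvalues of modulus equal to $\rho(M)$ and less than $\rho(M)$, respectively. Choose $t<t_1<t_2<\rho(M)$, with $t_1$ larger than the moduli of the latter eigenvalues. There are norms on the two subspaces such that
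$$|Me'|\ge t_2|e'|,\qquad |Me''|\le t_1|e''|.$$

Set $|e|=\max\{|e'|,|e''|\}$ and $\mathcal C=\{e:|e''|\le|e'|\}$. Choose $\delta$ so small that Lemma 2.1 gives $|e_{k+1}-Me_k|\le\frac12(t_2-t_1)|e_k|$. If $e_k\in\mathcal C$, then
$$|e'_{k+1}|\ge\tfrac12(t_1+t_2)|e_k|\ge|e''_{k+1}|.$$
Thus $e_{k+1}\in\mathcal C$ and $|e_{k+1}|\ge t|e_k|$. Induction and the equivalence of norms complete the proof. ■

In (ii), the matrices $H_k$ may depend on the whole history of the iteration, and they need not converge.

## 4. Asymptotic behaviour with an optimal matrix

The preceding proof suggests looking for invariant subspaces on which the form in (12) vanishes. Let $S$ and $U$ be real matrices satisfying

$$S+S^\top=W+U^\top U, \tag{13}$$

and define

$$R=Z^\top L-UA^\top,\qquad C=U^\top R+SA^\top. \tag{14}$$

In the coordinates (9), $Rx=u-Uv$. Hence the map $x\mapsto(A^\top x,Rx)$ is invertible.

**LEMMA 4.1** *Let (13) hold.*

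(i) *If $I+\sigma S$ is nonsingular, then $L+\sigma C^\top C$ is admissible.*

(ii) *If $E=C^\top C+R^\top\Delta R$ with $\Delta$ symmetric, then $T$ is similar to*

$$\widehat T=\begin{pmatrix}S&U^\top&-I\\0&\Delta&U\\0&0&S^\top\end{pmatrix}. \tag{15}$$

*Proof* By (9), $L=(R+UA^\top)^\top(R+UA^\top)+AWA^\top$. Expanding and using (13), we obtain

$$L=R^\top R+AC+C^\top A^\top. \tag{16}$$

It follows that
$$L+\sigma C^\top C+\frac1\sigma AA^\top=R^\top R+\frac1\sigma(A^\top+\sigma C)^\top(A^\top+\sigma C).$$
A null vector $x$ of this positive semidefinite matrix satisfies $Rx=0$ and $(I+\sigma S)A^\top x=0$. Under the hypothesis of (i), it must be zero. This proves (i).

For (ii), use the coordinates $v=A^\top x$, $r=Rx$ and $z=y+Cx$. Let $(\tilde x,\tilde y)=T(x,y)$, so that
$$L\tilde x+A\tilde y=C^\top Cx+R^\top\Delta r,\qquad A^\top\tilde x=-y.$$
The second equation reads $\tilde v=Sv+U^\top r-z$. By (16), the first becomes
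$$R^\top\tilde r+A\tilde z=C^\top z+R^\top\Delta r=R^\top(\Delta r+Uz)+AS^\top z.$$
The square matrix $(R^\top\ \ A)$ is nonsingular. Therefore $\tilde r=\Delta r+Uz$ and $\tilde z=S^\top z$. ■

We can now state the main result.

**THEOREM 4.2** *Under A1–A3, with $m<n$, we have for every $\sigma>0$*
$$\min_{H\ \mathrm{admissible}}\rho(M(H))=\frac{\sigma(\operatorname{tr}W)^+}{2m+\sigma(\operatorname{tr}W)^+}=\rho_*.$$
*The minimum is attained at $H=L+\sigma C^\top C$, for a matrix $C\in\mathbb R^{m\times n}$ that depends only on $L$ and $A$.*

*If $H_k=L_k+\sigma C^\top C$, the tolerances satisfy (7), and $w_0$ is close enough to $w^*$, then the algorithm never changes $\sigma$, takes only full steps, and satisfies $\limsup\|e_k\|^{1/k}\le\rho_*$. If in addition $\operatorname{tr}W\le0$, the convergence is $(2m+1)$-step quadratic.*

*Proof* The lower bound is Theorem 3.3(i) if $\operatorname{tr}W>0$, and is trivial otherwise.

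Since $n>m$, we can choose $U$ with $\operatorname{tr}(U^\top U)=(-\operatorname{tr}W)^+$. The matrix $B=W+U^\top U$ then has trace $2m\theta_*$, where $\theta_*=(\operatorname{tr}W)^+/(2m)$.

There is an orthonormal basis in which every diagonal entry of $B$ equals $2\theta_*$. Indeed, the mean of the eigenvalues is the Rayleigh quotient of some unit vector. The compression of $B$ to the orthogonal complement of this vector has the same mean eigenvalue, and we continue by induction.

In this basis, let $S$ be upper triangular, with diagonal entries $\theta_*$ and with the entries of $B$ above the diagonal. Then (13) holds and $I+\sigma S$ is nonsingular. By Lemma 4.1 with $\Delta=0$, the matrix $H=L+\sigma C^\top C$ is admissible, and the eigenvalues of $T$ are $\theta_*$ and $0$. Thus
$$\rho(M(H))=\frac{\sigma\theta_*}{1+\sigma\theta_*}=\rho_*.$$

If $\operatorname{tr}W\le0$, then $S^m=0$. The three diagonal blocks of (15) have indices at most $m$, $1$ and $m$, so $T^{2m+1}=0$. Finally, A1 gives $\|H_k-H\|=O(\|e_k\|)$, and Lemma 2.2 applies with $q=1$. ■

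The sequences in this theorem satisfy all of Assumptions A1–A6 of [1] except A5, which requires the penalty parameter to tend to zero. In particular, $\|H_k-L_k\|\le b\sigma$ with $b=\|C\|^2$ independent of $\sigma$. Assumption A5 is therefore not necessary for r-superlinear convergence. The assertion of [1] remains valid for the worst-case reduction in a single step, since $D\ne0$ implies $M(H)\neq0$.

The next theorem shows that the construction (13)–(14) produces every matrix with convergence factor zero.

**THEOREM 4.3** *Under A1–A3, an admissible matrix $H$ satisfies $\rho(M(H))=0$ if and only if $H=L+\sigma C^\top C$, where $C$ is given by (14) for a real solution of (13) with $S$ nilpotent. If $S$ has index $\nu$, then $M(H)$ has index $2\nu$ when $S^{\nu-1}U^\top=0$, and index $2\nu+1$ otherwise.*

*Proof* Sufficiency follows from Lemma 4.1. For the rest, suppose that $T$ is nilpotent. We proceed in three parts.

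*Part 1.* We find a real invariant subspace of dimension $m$ on which the form $[w,w']=w^\top Kw'$ vanishes. Note that $[Tw,w']=[w,Tw']$. Let $\mathcal N$ be a real $T$-invariant subspace of largest dimension on which the form vanishes. Its orthogonal complement $\mathcal N'$ for this form is invariant and contains $\mathcal N$.

Let $j\ge1$ be the least integer with $T^j\mathcal N'\subset\mathcal N$. If $j\ge2$, the subspace $\mathcal N+T^{j-1}\mathcal N'$ is invariant and strictly larger than $\mathcal N$. The form vanishes on it, because for $w,w'\in\mathcal N'$,
$$[T^{j-1}w,T^{j-1}w']=[T^{2j-2}w,w']=0.$$
This contradicts the choice of $\mathcal N$. Hence $j=1$, and $w^\top Dw=[w,Tw]=0$ on $\mathcal N'$.

Since $D$ is negative definite on $\{0\}\times\mathbb R^m$, we get $\dim\mathcal N'\le n$, and so $\dim\mathcal N\ge m$. The inertia of $K$ gives the reverse inequality.

*Part 2.* Lemma 3.2, applied to $\mathcal N$, gives a real solution of (13) with $S$ nilpotent. Put $X=Y+ZU$. By (14) and (16),
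$$RX=0,\qquad CX=S,\qquad LX=AS+C^\top.$$
The first block row of $DV=KVS$ now reads
$$EX=(LX-AS)S=C^\top CX.$$
The columns of $X$ span $\ker R$. The symmetric matrix $E-C^\top C$ thus vanishes on $\ker R$, and equals $R^\top\Delta R$ for a symmetric $\Delta$. By (15), $\Delta$ is nilpotent, so $\Delta=0$.

*Part 3.* With $\Delta=0$ and $j\ge1$, induction gives
$$\widehat T^j=\begin{pmatrix}S^j&S^{j-1}U^\top&\Gamma_j\\0&0&U(S^\top)^{j-1}\\0&0&(S^\top)^j\end{pmatrix},$$
where, the indices $i$ and $l$ being nonnegative,
$$\Gamma_j=\sum_{i+l=j-2}S^iU^\top U(S^\top)^l-\sum_{i+l=j-1}S^i(S^\top)^l.$$
Every block vanishes for $j=2\nu+1$. For $j=2\nu$, the only block that can be nonzero is
$$\Gamma_{2\nu}=(S^{\nu-1}U^\top)(S^{\nu-1}U^\top)^\top.$$
If it vanishes, then $\Gamma_{2\nu-1}=-S^{\nu-1}(S^{\nu-1})^\top\ne0$. This determines the index. ■

**COROLLARY 4.4** *Under A1–A3, let $H$ be admissible and suppose that $M(H)^p=0$.*

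(i) *If $W$ has a positive eigenvalue, then $\lambda_{\min}(W)<0$ and*
$$p\ge2\left(1+\frac{\lambda_{\max}(W)}{|\lambda_{\min}(W)|}\right).$$

(ii) *If $n=m+1$ and $W=-I$, then $p\ge2m+1$.*

*Proof* Take $S$, $U$ and $\nu$ from Theorem 4.3, and put $B=S+S^\top$. We claim that, for $\mu>0$,

$$B\succeq-\mu I\quad\Longrightarrow\quad B\preceq(\nu-1)\mu I. \tag{17}$$

Decompose $v\in\mathbb R^m$ as an orthogonal sum $v_1+\dots+v_\nu$, with $v_j\in\ker S^j$ orthogonal to $\ker S^{j-1}$. Since $Sv_j\in\ker S^{j-1}$, we have $v_j^\top Bv_j=0$. The triangle inequality for the seminorm defined by $B+\mu I$ gives
$$v^\top(B+\mu I)v\le\mu\Big(\sum_j\|v_j\|\Big)^2\le\nu\mu\|v\|^2,$$
which proves (17).

In case (i), $\operatorname{tr}W\le\operatorname{tr}B=0$, so $\mu=-\lambda_{\min}(W)$ is positive. Since $B\succeq W$, (17) gives $\lambda_{\max}(W)\le(\nu-1)\mu$. The result follows from $p\ge2\nu$.

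In case (ii), $U$ is a row vector and $B=U^\top U-I$ has trace zero. Hence $\lambda_{\max}(B)=m-1$, and (17) with $\mu=1$ gives $\nu=m$. Let $v$ be a nonzero vector in the range of $(S^\top)^{m-1}$. Then $S^\top v=0$, so
$$0=v^\top Bv=\|Uv\|^2-\|v\|^2.$$
Thus $S^{m-1}U^\top\neq0$, and $M(H)$ has index $2m+1$. ■

## 5. Periodic Hessian approximations

The trace of $W$ is no longer an obstruction when $H_k$ may cycle through several matrices.

**THEOREM 5.1** *Assume A1–A3 and (7).*

(i) *If $I+\sigma W\succ0$, there is a rule of period four, computing $H_k$ from $L_k$, $A_k$ and $\sigma$, such that the algorithm started near $w^*$ takes only full steps and converges four-step quadratically.*

(ii) *If $\sigma\|W\|<1$, the same holds with three in place of four.*

(iii) *If $W\ne0$, no admissible matrices $H$ and $H'$ satisfy $M(H')M(H)=0$.*

*Proof* Put $N=I+\sigma W$. For a symmetric positive definite matrix $P$ of order $m$, define

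$$H(P)=L+\frac1\sigma A(P^{-1}-N)A^\top. \tag{18}$$

This matrix is admissible, because (9) gives
$$x^\top\big(H(P)+AA^\top/\sigma\big)x=\|u\|^2+v^\top P^{-1}v/\sigma.$$
For any admissible $H$, eliminating $d_y$ shows that $(x^+,y^+)=M(H)(x,y)$ is determined by

$$\Big(H+\frac1\sigma AA^\top\Big)(x^+-x)=-\Big(L+\frac1\sigma AA^\top\Big)x-Ay,\qquad y^+=y+\frac1\sigma A^\top x^+. \tag{19}$$

With $H=H(P)$ and $\xi=v/\sigma$, this becomes
$$u^+=0,\qquad \xi^+=\xi-P(N\xi+y),\qquad y^+=y+\xi^+.$$
The choice $P=N^{-1}$, which is the exact Hessian, always produces a pair of the form $(\xi,(I-N)\xi)$. It also sends every vector with $y=0$ to zero. It therefore suffices to bring $y$ to zero between two such steps.

For (i), take $P=2I$ and then $P=(I+N^{-1})/2$. These steps give
$$(\xi,(I-N)\xi)\mapsto(-\xi,-N\xi)\mapsto(N\xi,0).$$
For (ii), the matrix $P=2I-N$ is positive definite, and gives in one step
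$$(\xi,(I-N)\xi)\mapsto((N-I)\xi,0).$$

In both cases the product of the iteration matrices over the cycle is zero. To define $H_k$, replace $L$, $A$ and $W$ in these formulas by $L_k$, $A_k$ and the matrix obtained from (8) at $w_k$. This changes each matrix by $O(\|e_k\|)$, so Lemma 2.2 applies.

For (iii), the kernel of $M(H')$ is that of the corresponding matrix $D$, and lies in $\{y=0\}$. If $M(H')M(H)=0$, then the last $m$ rows of $M(H)$ vanish. By (10), so do those of $T$. By (8), the lower right block of $T$ is $W$, whence $W=0$. ■

## 6. Examples

### 6.1 *Comparison with the exact Hessian*

Every symmetric matrix $W$ occurs in the problem
$$\underset{(u,v)\in\mathbb R\times\mathbb R^m}{\text{minimize}}\ \tfrac12u^2+\tfrac12v^\top Wv\quad\text{subject to}\quad v=0,$$
for which the linearized iteration is exact.

Take first $m=1$ and $W=-1$. For $\sigma<1$, the exact Hessian has factor $\sigma/(1-\sigma)$, which is at least one when $\sigma\ge1/2$. For $\sigma\ge1$, it is not admissible. The choice $S=0$, $U=1$ gives
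$$H=\begin{pmatrix}1+\sigma&-\sigma\\-\sigma&\sigma-1\end{pmatrix}.$$
With this matrix, three full steps reach the solution from any point, for every $\sigma>0$. For instance, when $\sigma=1$ and $t=v-u-y$, the iterates are
$$(u,v,y)\mapsto(-y,\ t-y,\ t)\mapsto(-t,-t,0)\mapsto(0,0,0).$$
For $W=-I$ and general $m$, Theorem 4.2 and Corollary 4.4(ii) show that the best fixed matrix needs exactly $2m+1$ steps in the worst case.

Suppose next that $W\succeq0$ and $W\neq0$. By (11), $\rho_*$ is the factor that the exact Hessian would have with the penalty parameter
$$\sigma'=\frac{\sigma\operatorname{tr}W}{2m\,\lambda_{\max}(W)}\in\left[\frac{\sigma}{2m},\frac\sigma2\right].$$
The upper end is attained for $W=I$. The lower end is attained when all entries of $W$ equal one. In that case, take $U=0$ and let $S$ be upper triangular, with $1/2$ on the diagonal and $1$ above it. Adding $\sigma S^\top S$ to the block $W$ of the Hessian lowers the factor from $m\sigma/(1+m\sigma)$ to $\sigma/(2+\sigma)$, which does not depend on $m$.

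### 6.2 *The inexact Uzawa method*

Let $G\succ0$, let $A$ have rank $m<n$, and fix a dual step length $\alpha>0$. The errors of the inexact Uzawa method with a symmetric preconditioner $Q\succ0$ satisfy
$$x^+=x-Q^{-1}(Gx+Ay),\qquad y^+=y+\alpha A^\top x^+.$$

**COROLLARY 6.1** *Put $h=\frac1m\operatorname{tr}\big((A^\top G^{-1}A)^{-1}\big)$. The least spectral radius of this iteration over all symmetric $Q\succ0$ is $(h-\alpha)^+/(h+\alpha)$.*

*Proof* The iteration is (19) with $\sigma=1/\alpha$, $L=G-\alpha AA^\top$ and $H=Q-\alpha AA^\top$. Assumption A3 holds, and $H$ is admissible exactly when $Q\succ0$. Minimizing $x^\top Lx$ subject to $A^\top x=v$ gives $W=(A^\top G^{-1}A)^{-1}-\alpha I$. Hence $\operatorname{tr}W=m(h-\alpha)$, and Theorem 4.2 applies. ■

## 7. Conclusion

At a regular solution, the best convergence factor of the constant penalty iteration over all fixed Hessian approximations depends on the problem only through the mean eigenvalue of $W$. A positive mean forces a positive factor. A nonpositive mean allows multistep quadratic convergence, with no restriction on $\sigma$.

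These results mark the limits of the method and are not meant as implementations. The optimal fixed matrix is built from derivatives at the solution. The periodic rules use only current derivatives, but they require solves with the unregularized matrix.

Two questions remain open. The first is the best factor within cheaper families, such as $H=L+\delta I$ or diagonal corrections, for which (3) is only a lower bound. The second is the case of a rank deficient Jacobian, where the Hessian of the Lagrangian may depend on which multiplier the iterates approach.

## Appendix. Proof of Lemma 3.1

*Proof* For $\epsilon>0$, let $T_\epsilon=K^{-1}(D+\mathrm i\epsilon I)$. If $T_\epsilon w=\theta w$ with $w\ne0$, then
$$w^\dagger Dw+\mathrm i\epsilon\|w\|^2=\theta\,w^\dagger Kw,$$
so $\theta$ is not real. Hence $\mathbb C^{n+m}$ is the direct sum of the spectral subspaces $\mathcal N_\epsilon$ and $\mathcal P_\epsilon$ of $T_\epsilon$ for the open lower and upper half-planes.

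The curve $w(t)=\exp(-\mathrm itT_\epsilon)w(0)$ satisfies
$$\frac{d}{dt}\,w(t)^\dagger Kw(t)=2\epsilon\|w(t)\|^2.$$
It tends to zero as $t\to+\infty$ if $w(0)\in\mathcal N_\epsilon$, and as $t\to-\infty$ if $w(0)\in\mathcal P_\epsilon$. By integration, $K$ is negative definite on $\mathcal N_\epsilon$ and positive definite on $\mathcal P_\epsilon$. Their dimensions are therefore at most $m$ and $n$, respectively, and so $\dim\mathcal N_\epsilon=m$.

Let the columns of $V_\epsilon$ be an orthonormal basis of $\mathcal N_\epsilon$. Then
$$T_\epsilon V_\epsilon=V_\epsilon(V_\epsilon^\dagger T_\epsilon V_\epsilon),\qquad V_\epsilon^\dagger KV_\epsilon\preceq0.$$
Along a sequence $\epsilon\to0$, the matrices $V_\epsilon$ converge to a matrix with orthonormal columns. Both relations pass to the limit, and the range of the limit matrix is the required subspace. ■
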